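# SHORT PROOFS FOR SINGLE-SAMPLE ONLINE TSP AND VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Online Stacker Crane problem, trips are revealed one at a time and each must be placed irrevocably into a cyclic schedule. A recent paper shows that one sample from each of the independent request distributions suffices for an expected competitive ratio of 3.5. We prove this theorem in a few lines, with the same constant and in polynomial time, for a simpler algorithm: tour the samples, and when a request arrives, delete its sample and insert the request in the cheapest position. We also give a short proof of that paper's $\mathcal O(\log k)$ guarantee under $k$ corrupted samples, with explicit constants. Kruskal's algorithm takes the place of its $k$-TSP subroutine, and no budget doubling is needed. Both proofs extend to several vehicles.

## 1 INTRODUCTION

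Predictions can let an online algorithm escape its worst-case bounds. Among the weakest predictions one can ask for is a single earlier draw of the input, such as yesterday's list of orders.

We study such predictions in vehicle routing. A request asks for a trip from a source to a destination. It must be placed in the schedule on arrival, and earlier requests may not be reordered. This is the *Online Stacker Crane problem*, and trips of length zero give online TSP. The textbook rule is *cheapest insertion*, whose worst-case guarantee is logarithmic (Rosenkrantz et al., 1977).

Anonymous (2026) showed that the ratio drops to 3.5 if the requests are independent and the algorithm sees one sample of each. Their algorithm grows a system of nested excursions around a tour of the samples. We show that cheapest insertion already achieves this ratio when it starts from that tour and replaces the samples one by one. The reason is that a mixture of past requests and remaining samples is distributed exactly like the true instance. Each request can therefore be inserted, in expectation, for at most twice its own share of the optimum.

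### 1.1 Our Contributions

The guarantees below are due to Anonymous (2026). Our contribution is simpler algorithms and proofs.

- **Reliable samples.** The ratio 3.5 (Theorem 1) follows from one inequality per round. The algorithm works directly on the schedule, so it is feasible by construction. The original Eulerian multigraph, its depth-first traversal, and the priority rule that keeps the traversal consistent over time are not needed. Neither are the nearest-anchor estimates. We retain the split $1.5+2$ and the idea of charging a request to its successor in an optimal schedule.
- **Corrupted samples.** We obtain the ratio $18+6H_{2k+2}$ without knowing $k$, where $H_z=1+\frac12+\dots+\frac1z$ (Theorem 2). The original proof uses eight lemmas, four classes of requests, doubling phases, and the $k$-TSP approximation of Garg (2005). Ours uses three short lemmas and a minimum spanning tree.
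- **Multiple vehicles.** For any number of vehicles, the same arguments give ratio 4 with reliable samples and $18+6H_{2k+2}$ with corrupted ones (Theorem 3).

The only outside result we use is Christofides' algorithm. Without a limit on running time it can be dropped, since an optimal tour of the samples gives ratio 3 by the same proof.

**Outline.** Section 2 fixes the model. Sections 3 and 4 treat reliable and corrupted samples, with full proofs in Appendices A and B. Appendix C covers fleets. The proof of the main theorem needs only Sections 2 and 3 and Appendix A.

### 1.2 Related Work

**Insertion Methods.** The logarithmic analysis of insertion heuristics is due to Rosenkrantz et al. (1977), and its analogue for Steiner trees to Imase & Waxman (1991). Our Lemma 3 is a version of this classical bound for subsets of the requests. Azar et al. (2022) call this property subset competitiveness.

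**Sample-Augmented Algorithms.** Solving a sampled instance and attaching the real input to it is a well-known method. Shmoys & Talwar (2008) used it for the *a priori* TSP, and Garg et al. (2008) combined it with greedy augmentation for online Steiner tree. The accounting behind Theorem 1 goes back to these works. Gupta et al. (2024) treat non-identical distributions with one sample each for a broad class of problems, and MacRury et al. (2026) do so for prize-collecting TSP. Both compare a request with its sample by exchanging the two. In Section 3 we use the same symmetry in the form of a standard hybrid argument.

**Erroneous Predictions and Corrupted Samples.** For online Steiner tree with $\eta$ wrong predictions, Xu & Moseley (2022) show that the predicted spanning tree is cheap apart from $\eta$ edges. They then bound $\mathcal O(\eta)$ exceptional requests by the greedy analysis. For set cover with a corrupted sample, Hebbar et al. (2026) buy the longest prefix of a precomputed solution that the online spending so far can pay for. Algorithm 2 combines these two ideas, taking the prefixes in Kruskal's order.

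## 2 PRELIMINARIES

**Requests and schedules.** Let $(\mathcal V,d)$ be a metric space. A *request* is a pair $(s,t)$ of points, its source and its destination. A *schedule* is a cyclic list of requests. An entry $(s,t)$ followed by an entry with source $v$ contributes a *leg* of length $d(s,t)+d(t,v)$. The cost $c(S)$ of a schedule $S$ is the sum of its legs.

For a tuple $X$ of requests, $\mathrm{OPT}(X)$ is the least cost of a schedule for $X$. Let $\ell_i(X)$ be the leg of entry $i$ in the lexicographically first optimal schedule, so that

$$\sum_i \ell_i(X)=\mathrm{OPT}(X). \tag{1}$$

**Single-sample model.** Let $\mathcal P_1,\dots,\mathcal P_n$ be arbitrary unknown distributions on requests. The request $R_i=(s_i,t_i)$ and the sample $R_i'=(s_i',t_i')$ both have law $\mathcal P_i$, and all $2n$ draws are independent. The algorithm first sees $R'=(R'_1,\dots,R'_n)$. It then receives $R_1,\dots,R_n$ in turn, and must insert each into its schedule without reordering earlier requests. Its final cost is $\mathrm{ALG}$. It has *expected competitive ratio* $\rho$ if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathbb E[\mathrm{OPT}(R)]$.

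**Placeholders and insertions.** A *placeholder* at a point $y$ is a dummy entry $(y,y)$. Our algorithms keep placeholders in their working schedule, and the actual schedule is obtained by omitting them. The triangle inequality gives two facts.

- **(Shortcut)** Deleting an entry, or replacing $(s,t)$ by $(s,s)$, does not increase the cost.
- **(Detour)** Inserting $(s,t)$ directly before an entry with source $v$ adds at most $2d(s,t)+2\min\{d(s,v),d(t,v)\}$.

For the second, let $u$ be the preceding destination. The increase is

$$d(u,s)+d(s,t)+d(t,v)-d(u,v)\le d(v,s)+d(s,t)+d(t,v),$$

and the perimeter of a triangle is at most twice the sum of any two of its sides.

**Offline tours.** Given finitely many points of a metric space, the algorithm of Christofides (1976) finds in polynomial time a tour through them that is at most 1.5 times as long as a shortest one.

**Robust setting.** A set of at most $k\le n$ indices is chosen independently of $(R,R')$, and an adversary replaces the samples at these indices by arbitrary values. These values may depend on $R'$, and we also allow them to depend on $R$. The algorithm knows neither the set nor $k$.

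## 3 ROUTING WITH RELIABLE SAMPLES

**Algorithm 1** Cheapest Insertion with Replacement

1. Arrange placeholders at $s_1',\dots,s_n'$ in a Christofides tour $B$.
2. When $R_i$ arrives, delete placeholder $i$ and insert $R_i$ where it increases the cost least.

No request is ever moved, so this is a valid online algorithm.

**Analysis of Algorithm 1.** After round $i$, the sources in the schedule are those of the hybrid instance

$$X^i=(R_1,\dots,R_i,R'_{i+1},\dots,R'_n).$$

One available position for $R_i$ is therefore directly before its successor in the optimal schedule of $X^i$. This gives the following bound.

**Lemma 1.** *For $n\ge2$, round $i$ increases the cost by at most $2\ell_i(X^i)$.*

Every $X^i$ has the same law as $R$. By (1), these bounds sum in expectation to $2\,\mathbb E[\mathrm{OPT}(R)]$, and the initial tour accounts for the remaining 1.5.

**Theorem 1.** *For independent requests from arbitrary distributions, given one sample from each, Algorithm 1 runs in polynomial time and has expected competitive ratio 3.5 for the Online Stacker Crane problem.*

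## 4 ROBUSTNESS TO CORRUPTED SAMPLES

A single corrupted sample can make the initial tour arbitrarily long, so placeholders must now be added gradually. Anonymous (2026) searches for a cheap tour through all but $k$ samples, which is an NP-hard problem. We use instead a cheapest *forest with $k+1$ components*. Kruskal's algorithm finds these forests for all $k$ at once, and they are nested.

### 4.1 Robust Algorithm via Kruskal's Order

Let $y_1,\dots,y_n$ be the sources of the possibly corrupted samples. Give the complete graph on $[n]$ the weights $w(ij)=d(y_i,y_j)$. Kruskal's algorithm selects edges $e_1,\dots,e_{n-1}$, where $e_q$ is a lightest edge joining two components of the forest $F_{q-1}=\{e_1,\dots,e_{q-1}\}$. Call an index $j$ *present* if its placeholder, located at $y_j$, is in the schedule.

**Algorithm 2** Cheapest Insertion with a Growing Forest

Start with the empty schedule. When $R_i$ arrives:

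1. Insert $R_i$ in the cheapest position. Let $g_i\ge0$ be the increase in cost, and put $G_i=g_1+\dots+g_i$.
2. Choose $a\in[n]$ minimizing $d(t_i,y_a)$, and put $h_i=2d(s_i,t_i)+2d(t_i,y_a)$. If $g_i>h_i$, call round $i$ a *miss* and insert placeholder $a$ directly before $R_i$.
3. Take the largest $q$ with $2w(F_q)\le G_i$. While some edge of $F_q$ joins an absent index to a present one, insert the placeholder of the former directly before that of the latter.

In a miss the index $a$ was absent, since otherwise (Detour) would give $g_i\le h_i$. Placeholders are never removed from the working schedule.

### 4.2 Analysis of the Robust Algorithm

Enlarge the corrupted set to exactly $k$ indices by a fixed rule, and condition on it. This does not change the law of $(R,R')$. Let $U$ be its complement, so $y_j=s_j'$ for $j\in U$. A subscript $U$ restricts a tuple to these indices. The three lemmas below hold for every outcome.

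First, the insertions of the requests pay for the placeholders.

**Lemma 2.** $\mathrm{ALG}\le 3G_n$.

Second, any small set of rounds is cheap.

**Lemma 3.** *Every $Z\subseteq[n]$ satisfies $\sum_{i\in Z}g_i\le 2(1+H_{|Z|})\,\mathrm{OPT}(R)$.*

Third, once the forest with $k+1$ components is affordable, each miss brings in a whole component, so at most $k+1$ further misses occur.

**Lemma 4.** *If $k\le n-2$, there is a set $Z$ of at most $2k+2$ rounds such that*

$$\sum_{i\notin Z}g_i\le 2\,\mathrm{OPT}(R'_U)+\sum_{i\in U}h_i .$$

Taking expectations gives the robust guarantee.

**Theorem 2.** *With at most $k$ corrupted samples, Algorithm 2 runs in polynomial time and has expected competitive ratio $18+6H_{2k+2}=\mathcal O(\log(k+2))$.*

## A PROOFS FOR ALGORITHM 1

*Proof of Lemma 1.* By (Shortcut), the deletion does not increase the cost. Let $j\ne i$ be the successor of $i$ in the optimal schedule of $X^i$, and let $v$ be its source. The algorithm's schedule contains an entry with source $v$: the request $R_j$ if $j<i$, or placeholder $j$ if $j>i$. By (Detour), inserting $R_i$ before this entry adds at most $2d(s_i,t_i)+2d(t_i,v)=2\ell_i(X^i)$. The cheapest position adds no more. □

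*Proof of Theorem 1.* For $n=1$ there is only one schedule, so let $n\ge2$. By (Shortcut), the sampled sources have a tour of length at most $\mathrm{OPT}(R')$. Hence $c(B)\le1.5\,\mathrm{OPT}(R')$, and Lemma 1 gives

$$\mathrm{ALG}\le 1.5\,\mathrm{OPT}(R')+2\sum_{i=1}^n\ell_i(X^i).$$

The tuples $R'$, $X^i$ and $R$ all have law $\mathcal P_1\times\dots\times\mathcal P_n$. Therefore, by (1),

$$\mathbb E[\mathrm{ALG}]\le1.5\,\mathbb E[\mathrm{OPT}(R)]+2\sum_{i=1}^n\mathbb E[\ell_i(R)]=3.5\,\mathbb E[\mathrm{OPT}(R)].$$

After one call to Christofides' algorithm, each round examines fewer than $n$ positions. □

## B PROOFS FOR THE ROBUST ALGORITHM

*Proof of Lemma 2.* Step 1 adds $G_n$ in total. By (Detour), a miss in round $i$ adds at most $2d(y_a,s_i)\le h_i<g_i$, so Step 2 adds at most $G_n$ in total.

An insertion in Step 3 adds at most twice the weight of the edge used. No edge is used twice, because both of its ends are present afterwards. All edges used lie in the final forest $F_q$, which satisfies $2w(F_q)\le G_n$. So Step 3 also adds at most $G_n$. Omitting the placeholders does not increase the cost. □

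*Proof of Lemma 3.* We claim that every nonempty $Z$ contains an index $i$ with

$$g_i\le 2d(s_i,t_i)+\frac{2\,\mathrm{OPT}(R)}{|Z|}. \tag{2}$$

If $|Z|\ge2$, shortcut the optimal schedule to a tour of the sources indexed by $Z$. One of its $|Z|$ edges has length at most $\mathrm{OPT}(R)/|Z|$. Let its ends have indices $j<i$. The request $R_j$ is in the schedule when $R_i$ arrives, so (Detour) gives (2). If $Z=\{i\}$ with $i>1$, apply (Detour) with $v=s_1$, using $d(s_i,s_1)\le\mathrm{OPT}(R)$. If $Z=\{1\}$, then $g_1=2d(s_1,t_1)$. This proves the claim.

Remove $i$ from $Z$ and repeat until $Z$ is empty. Summing (2), and using $\sum_i d(s_i,t_i)\le\mathrm{OPT}(R)$, proves the lemma. □

*Proof of Lemma 4.* Put $L=\mathrm{OPT}(R'_U)$ and $F^*=F_{n-k-1}$. The forest $F^*$ has $k+1$ components.

We first show that $w(F^*)\le L$. Shortcutting the optimal schedule of $R'_U$ and dropping one edge gives a path on $U$ with $n-k-1$ edges and weight at most $L$. List its edges as $f_1,f_2,\dots$ in order of increasing weight. An acyclic set of edges lying within the components of $F_{r-1}$ has at most $r-1$ members, so one of $f_1,\dots,f_r$ joins two of these components. Thus $w(e_r)\le w(f_r)$, and summing over $r$ gives $w(F^*)\le L$.

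Let $\tau$ be the first round with $G_\tau\ge2L$, or $\tau=n$ if there is none. Consider a round $i>\tau$. In rounds $i-1$ and $i$, Step 3 uses a forest containing $F^*$. So at both the start and the end of round $i$, each component of $F^*$ is entirely present or entirely absent. A miss makes an absent index present, and hence its whole component. There are therefore at most $k+1$ misses after round $\tau$.

Let $Z$ consist of these misses, the round $\tau$, and the $k$ indices outside $U$. Then $|Z|\le2k+2$. The rounds before $\tau$ satisfy $\sum_{i<\tau}g_i\le2L$. Every round $i>\tau$ outside $Z$ belongs to $U$ and is not a miss, so $g_i\le h_i$. □

*Proof of Theorem 2.* The algorithm computes one spanning tree and makes at most $2n$ insertions, so it runs in polynomial time. If $k\ge n-1$, Lemma 2 and Lemma 3 with $Z=[n]$ already give the bound. Assume then that $|U|\ge2$.

For $i\in U$, let $Y^i$ be $R'_U$ with $R'_i$ replaced by $R_i$. The successor of $i$ in the optimal schedule of $Y^i$ has source $y_j$ for some $j\in U\setminus\{i\}$. By the choice of $a$ in Step 2, $h_i\le2\ell_i(Y^i)$. Both $Y^i$ and $R'_U$ have the law of $R_U$. By (1) and (Shortcut), the right side of Lemma 4 therefore has expectation at most

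$$4\,\mathbb E[\mathrm{OPT}(R_U)]\le4\,\mathbb E[\mathrm{OPT}(R)].$$

Applying Lemma 3 to the set $Z$ of Lemma 4 gives $\mathbb E[G_n]\le(6+2H_{2k+2})\,\mathbb E[\mathrm{OPT}(R)]$. Lemma 2 completes the proof. □

## C EXTENSION TO MULTIPLE VEHICLES

Now each of $m$ vehicles has its own schedule, which contains a permanent entry $(o,o)$ at its depot $o$. Each request is placed irrevocably into one schedule, and the cost is the sum over all schedules. Cheapest insertion ranges over all vehicles. The successor of a request may now be a depot, and (1) becomes $\sum_i\ell_i(X)\le\mathrm{OPT}(X)$, which is the only direction we used.

Add to the graph of Section 4.1 a vertex $0$ that is always present, and let $w(0j)$ be the distance from $y_j$ to its nearest depot. Inserting $j$ before $0$ means inserting it before that depot.

For a set $U$ of uncorrupted indices, join each $j\in U$ to its successor in the optimal solution for $R'_U$, or to $0$ if the successor is a depot. This gives a tree $T_U$ with $|U|$ edges and weight at most $\mathrm{OPT}(R'_U)$.

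**Theorem 3.** *For any number of vehicles, there are polynomial-time algorithms with expected competitive ratio 4 for reliable samples, and $18+6H_{2k+2}$ when at most $k$ samples are corrupted.*

*Proof.* For reliable samples, start from the depots and run the while loop of Step 3 on a minimum spanning tree of the enlarged graph. This inserts all placeholders at cost at most $2w(T_{[n]})\le2\,\mathrm{OPT}(R')$. Use the result as $B$ in Algorithm 1. Lemma 1 still holds because the depots are always in the schedules, so the ratio is $2+2=4$.

For corrupted samples, run Algorithm 2 on the enlarged graph, starting from the depots. Lemma 2 is unchanged. In Lemma 4, take $F^*=F_{n-k}$, which again has $k+1$ components, and use $T_U$ in place of the path.

To prove (2), shortcut the optimal solution to the depots and the sources indexed by $Z$. Among the $|Z|$ edges leaving these sources, one has length at most $\mathrm{OPT}(R)/|Z|$. If it ends at a depot, let $i$ be the request at its start. Otherwise let $i$ be the later of its two requests. In both cases (Detour) gives (2), so Lemma 3 holds. The proof of Theorem 2 now applies with $h_i\le 2\ell_i(Y^i)$ in all cases except when the successor of $i$ is a depot.

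To cover that case, let $a$ in Step 2 range over the depots as well as the samples, with $y_a$ the location of $a$. Then $h_i\le2\ell_i(Y^i)$ always holds. Depots are always in the schedules, so a miss still selects an absent sample, and Lemmas 2–4 are unaffected. □
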